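# Constrained Differential Privacy for Tables of Counts: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cormode, Kulkarni and Srivastava proposed structural properties, such as fairness, honesty and monotonicity, that make a private count mechanism well behaved. They found that these cost very little for one count, and raised the question of range queries. We determine the cost of every combination of the properties for tables of $D$ counts, for every group size, every $\varepsilon\le1$, and every workload of counting queries that includes the total.

There are three outcomes. Row honesty, weak honesty and symmetry are free, up to constants in the error and in $\varepsilon$. Fairness, or any constraint on the columns of the mechanism, forces error linear in $D$, and treating each cell separately is then optimal up to a constant. Row monotonicity lies between the two. It forces error of order $\sqrt D$ even for the total alone, and a new mechanism attains this order, up to logarithmic factors, on every workload. For range queries on small groups, the bounds for row monotonicity match up to a constant.

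## I. Introduction

A private release of counts is easiest to use when it looks like the data it replaces, with integer entries in the valid range. A user would also like to take it at face value. Cormode, Kulkarni and Srivastava [1] showed that minimizing a loss function under differential privacy does not ensure this, and they introduced constraints that do. A mechanism is *fair* if its chance of reporting the truth does not depend on the input. It is *column honest* if the truth is its likeliest output, and *row honest* if its output is a maximum likelihood estimate of the input. It is *column monotone* or *row monotone* if its probabilities fall as the output and the input move apart.

For one count, they gave a single mechanism with all these properties and nearly optimal accuracy. Their closing remarks ask about losses that measure the size of the error, about range queries, and about one further constraint on neighboring outputs.

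These questions arise as soon as a population is divided into $D$ groups and a user adds up the counts of several groups. Accurate answers then depend on correlating the noise across cells. For range queries, correlated noise achieves error polylogarithmic in $D$. We ask which of the constraints are compatible with such gains, and answer this for all $2^8$ combinations. For groups of size at least $1/\varepsilon$, the results are as follows.

**• Fairness and the column constraints cost $\Theta(D/\varepsilon)$.** Any one of them forces the mechanism to report a total of order $D/\varepsilon$ when the true table is empty. For range queries this is exponentially worse than the unconstrained optimum. The mechanism of [1], run separately on each cell, is optimal up to a constant under these constraints.

**• Row honesty, weak honesty and symmetry are free.** Every mechanism can be converted to one with these three properties, losing only constant factors in error and in $\varepsilon$.

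**• Row monotonicity costs $\tilde\Theta(\sqrt D/\varepsilon)$, whatever the workload.** Here $\tilde\Theta$ hides logarithms of $D$ and of the number of queries. This is our main technical result. The obvious row monotone mechanism adds truncated geometric noise to each cell, and has error of order $D/\varepsilon$.

The square root has a simple source. A row monotone mechanism can react to a person added to an empty cell only as often as it reports that cell nonempty. To learn about a sparse table, it must therefore add false counts to it. Our mechanism pays this price as it goes. It builds a fractional draft of the table, and the privacy it spends on each cell is at most proportional to the mass that the draft puts there. It then rounds the draft with a small bias toward the truth, which outweighs every other dependence on that cell.

**Outline.** Section II gives the model and discusses earlier work. Section III collects facts about unconstrained mechanisms. Section IV defines the constraints, states the classification as Theorem 1, and proves it. One reduction, for large groups, is deferred to the Appendix.

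## II. Preliminaries

### A. Model and Definitions

There are $D$ groups of $n$ people, each holding a private bit. Write $[n]=\{0,\dots,n\}$. The input is the *table* $x\in[n]^D$ of group counts, and $|x|=\sum_i x_i$ is its total. Two tables are neighbors if they differ by one in a single cell. Throughout, $0<\varepsilon\le 1$ and
$$m=\min\{n,\lfloor 1/\varepsilon\rfloor\}.$$
Logarithms are natural unless marked. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**Definition 1 (Private mechanism [2]).** A mechanism $P$ gives a probability $P[y|x]$ to each output $y\in[n]^D$ for each input $x\in[n]^D$. It is $\varepsilon$-DP if $P[y|x]\le e^\varepsilon P[y|x']$ for all $y$ and all neighbors $x,x'$.

**Definition 2 (Workload and error).** A workload is a matrix $W\in[-1,1]^{k\times D}$ whose rows are the queries. Put $\|z\|=\|Wz\|_\infty$. The error of $P$ is
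$$\max_x\ \mathbb E_{y\sim P[\cdot|x]}\|y-x\|.$$
The workload *includes the total* if one of its rows is all ones. The *range workload* has one row for each interval of cells.

### B. Prior Work and Existing Mechanisms

**One count.** Ghosh, Roughgarden and Sundararajan [3] proved that the geometric mechanism is universally optimal for one count. Brenner and Nissim [4] showed that there is no such mechanism for several counts. Constrained design began with [1], and other constraints on the mechanism for a count have been studied since [5]. We know of no earlier bounds for tables under the constraints of [1], beyond those obtained by treating the cells separately.

**Tables.** Without structural constraints, valid tables can be released with small error on large workloads [6], [7]. Binary trees give error $O(\log^2(2D)/\varepsilon)$ for ranges [8], [9]. For general queries we use the recent square-root rate of Fitzsimons [10] as a subroutine.

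**The cost of nonnegativity.** The lower bounds closest to ours are those of Abowd et al. [11]. They show that nonnegative output cannot be optimally accurate for the individual cells and for their sum at once. Balcer and Vadhan [12] prove a related bound for sparse histograms. Our lower bounds assume nothing about the accuracy of individual cells. Theorem 2 uses a packing argument in the style of [13].

**Techniques.** Our row monotone mechanism draws on several known ideas. These are privacy loss that depends on the output [14] and on the individual [15], repeated private shrinking of a confidence region [16], the analytic center of a polytope [17], and geometric allocation of a budget across the levels of a tree [18].

## III. Unconstrained Mechanism Design

Let $\mathrm{OPT}(\varepsilon)$ be the least error of an $\varepsilon$-DP mechanism. Allowing arbitrary vectors of answers would lower it by a factor of at most two, since any such vector can be replaced by the table that fits it best.

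**Lemma 1.** *If $W$ includes the total, then $\mathrm{OPT}(\varepsilon)\ge c\min\{nD,1/\varepsilon\}$.*

*Proof.* Take $x$ with $|x|=\min\{nD,\lfloor1/\varepsilon\rfloor\}$. Then $P[y|x]\ge P[y|0]/e$ and $\|y\|+\|y-x\|\ge|x|$ for every $y$. So the expected errors at $0$ and at $x$ sum to at least $|x|/e$. ∎

We need two known facts. The first is stated for unnormalized sums.

**Fact 1 (Fitzsimons [10]).** *Fix $k$ functions from a universe of size $T$ to $[-1,1]$, an integer $N\ge1$, and $0<\eta\le1$. There is a mechanism on multisets of $N$ records, $\eta$-DP under replacement of one record, that estimates the $k$ sums with expected maximum error at most*
$$C\sqrt{N\log(2T)\log(2k)/\eta}.$$

By rounding its answers to integers between $-N$ and $N$, we may assume that this mechanism has finitely many outputs.

**Fact 2.** *Let $X\in\mathbb R^D$ have independent mean-zero coordinates with $\mathbb E\,e^{|X_i|/\sigma}\le2$. If $\log(2k)\le D$, then $\mathbb E\|X\|\le C\sigma\sqrt{D\log(2k)}$. For the range workload, $\mathbb E\|X\|\le C\sigma\sqrt D$.*

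The first bound follows from Bernstein's inequality and a union bound. The second follows from Doob's maximal inequality.

## IV. Constrained Mechanism Design

### A. Structural Constraints

View $P$ as a matrix with a row for each output and a column for each input. For $D=1$, the first seven properties below are those of [1]. The eighth is the one suggested in its conclusion.

- **Row honesty (RH):** $P[y|y]\ge P[y|x]$ for all $x,y$.
- **Row monotonicity (RM):** $P[y|x]$ does not decrease when one entry $x_i\ne y_i$ moves one step toward $y_i$.
- **Column honesty (CH):** $P[x|x]\ge P[y|x]$ for all $x,y$.
- **Column monotonicity (CM):** $P[y|x]$ does not decrease when one entry $y_i\ne x_i$ moves one step toward $x_i$.
- **Fairness (F):** $P[x|x]$ is the same for all $x$.
- **Weak honesty (WH):** $P[x|x]\ge(n+1)^{-D}$ for all $x$.
- **Symmetry (S):** $P[y|x]=P[n\mathbf 1-y\,|\,n\mathbf 1-x]$ for all $x,y$.
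- **Output smoothness (OS):** $P[y|x]\le e^\varepsilon P[y'|x]$ for all $x$ and all neighbors $y,y'$.

As for one count, RM implies RH, CM implies CH, and CH implies WH. Privacy and all eight properties are preserved by mixtures. For a set $\Pi$ of properties, let $\mathrm{Err}(\Pi)$ be the least error of an $\varepsilon$-DP mechanism that has them all.

**Theorem 1 (Trichotomy).** *Let $W$ include the total, and put $B=\min\{mD,\sqrt{mD/\varepsilon}\}$.*

*(a) If $\Pi\subseteq\{\mathrm{RH},\mathrm{WH},\mathrm S\}$, then*
$$\mathrm{OPT}(\varepsilon)\le\mathrm{Err}(\Pi)\le C\cdot\mathrm{OPT}(\varepsilon/4).$$

*(b) If $\mathrm{RM}\in\Pi\subseteq\{\mathrm{RM},\mathrm{RH},\mathrm{WH},\mathrm S\}$, then*
$$cB\le\mathrm{Err}(\Pi)\le CB\sqrt{\log(2k)}\,\log^3(2D).$$
*For the range workload the upper bound improves to $CB\log(2D)$, and to $CB$ when $n\le1/\varepsilon$.*

*(c) If $\Pi$ contains any of F, CH, CM and OS, then*
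$$c\,mD\le\mathrm{Err}(\Pi)\le C\,mD.$$

We treat (c) first, then (a), then (b).

### B. Fairness and the Column Constraints

The explicit fair mechanism EM of [1] acts on one count. It can be written as $\mathrm{EM}[y|x]=h_0e^{-\varepsilon\,\mathrm{ex}(y,x)}$, where $h_0$ is a normalizing constant and
$$\mathrm{ex}(y,x)=\begin{cases}\min\{y-x,\lceil y/2\rceil\}&\text{if } y\ge x,\\ \min\{x-y,\lceil (n-y)/2\rceil\}&\text{if } y\le x.\end{cases}$$
Let $\mathrm{EM}^D$ apply it independently to each cell.

**Lemma 2.** *$\mathrm{EM}^D$ is $\varepsilon$-DP, has all eight properties, and has expected absolute error at most $Cm$ in each cell. Also $(n+1)h_0\ge e^{\varepsilon m/16}$.*

*Proof.* For one count $x$, rank the outputs from $0$ to $n$ by distance from $x$. The output of rank $j$ has exponent $\lceil j/2\rceil$. So every column has the same normalizer, given by $1/h_0=\sum_{j=0}^n e^{-\varepsilon\lceil j/2\rceil}$, and EM is fair.

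The exponent is invariant under reflection. It changes by at most one when either argument does, and it does not decrease as the arguments move apart. This gives privacy and the remaining properties, all of which pass to products. The error in a cell is at most the rank, whose mean is at most $Cm$.

At least half of the ranks are at least $m/2$. Hence
$$\frac1{(n+1)h_0}\le\frac{1+e^{-\varepsilon m/4}}2\le e^{-\varepsilon m/16}.\qquad∎$$

Correlating the cells cannot improve on this by more than a constant.

**Theorem 2.** *Let $P$ be $\varepsilon$-DP with one of F, CH, CM and OS. On the empty table, its output satisfies*
$$\mathbb E|y|\ge mD/300\qquad\text{and}\qquad\Pr[\,|y|\le mD/600\,]\le e^{-D/24}.$$

*Proof.* Put $h=P[0|0]$. We claim that
$$e^{-2\varepsilon|y|}h\le P[y|0]\le e^{\varepsilon|y|}h\qquad\text{for all }y.\tag{1}$$
Under OS this is immediate. Under F it follows from privacy and $P[y|y]=h$. Under CH, and hence under CM, we have $P[y|0]\le h$ and
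$$P[y|0]\ge e^{-\varepsilon|y|}P[y|y]\ge e^{-\varepsilon|y|}P[0|y]\ge e^{-2\varepsilon|y|}h.$$

Sum the left inequality of (1) over $y\in[m]^D$ and use $\varepsilon m\le1$. This gives $h\le(1+m/e^2)^{-D}$. The right inequality then gives
$$\mathbb E\,e^{-21|y|/m}\le h\Big(\sum_{j\ge0}e^{-20j/m}\Big)^D\le\Big(\frac{1+m/20}{1+m/e^2}\Big)^D\le e^{-D/13},$$
since the ratio is largest at $m=1$. The two conclusions follow from Jensen's and Markov's inequalities. ∎

### C. A Row Honest Mechanism

Replacing the output of a mechanism by a maximum likelihood input always gives row honesty. That input may be far from the original output, so we first cap the likelihood.

**Theorem 3.** *Suppose an $(\varepsilon/4)$-DP mechanism $Q$ has error at most $r$, where $r\ge4/\varepsilon$. Then there is an $\varepsilon$-DP row honest mechanism with error at most $5r$.*

*Proof.* Discard the outputs that $Q$ never produces. For each remaining output $z$, put $a_z=\max\{Q[z|x]:\|x-z\|\le2r\}$, which is positive. Define
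$$\Lambda(z,x)=\min\{Q[z|x],a_z\}\,\exp\!\big(-(\|z-x\|-2r)^+/r\big),\qquad Z(x)=\sum_z\Lambda(z,x).$$
We have $\Lambda(z,x)\le Q[z|x]$, with equality when $\|z-x\|\le2r$. Markov's inequality gives $1/2\le Z(x)\le1$.

Between neighboring inputs, $\log\Lambda$ changes by at most $\varepsilon/4+1/r\le\varepsilon/2$. Hence $Q'[z|x]=\Lambda(z,x)/Z(x)$ is $\varepsilon$-DP. Its error is at most $2r$.

Let $\hat x(z)$ maximize $Q'[z|x]$ over $x$. The maximum is at least $a_z$, so $\Lambda(z,\hat x(z))\ge a_z/2$. This forces $\|z-\hat x(z)\|\le3r$.

The new mechanism draws $z$ from $Q'$ and outputs $\hat x(z)$, so its error is at most $5r$. Summing $Q'[z|x]\le Q'[z|y]$ over those $z$ with $\hat x(z)=y$ proves RH. ∎

**Lemma 3.** *WH and S can be added to any $\varepsilon$-DP mechanism at an extra error of at most $C\min\{mD,1/\varepsilon\}$. If RH or RM held before, it still holds.*

*Proof.* With probability $e^{-\varepsilon mD/16}$, run $\mathrm{EM}^D$ instead. By Lemma 2 this gives WH and adds at most $CmD\,e^{-\varepsilon mD/16}$ to the error. Then average the mechanism with its reflection, as in [1]. ∎

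### D. The Limits of Row Monotonicity

**Theorem 4.** *Let $P$ be $\varepsilon$-DP and row monotone, and suppose $\mathbb E\,\big||y|-|x|\big|\le r$ for every input $x$. Then $r\ge B/900$.*

*Proof.* Write $P_x=P[\cdot|x]$, and let $e_i$ be the $i$th unit vector. By RM, $P[y|x+e_i]$ can exceed $P[y|x]$ only if $y_i>x_i$. So the total variation distance satisfies
$$\mathrm{TV}(P_x,P_{x+e_i})\le(e^\varepsilon-1)\,P_x(y_i>x_i).$$
If $x_i=0$, we apply this $m$ times and use privacy to get
$$\mathrm{TV}(P_x,P_{x+me_i})\le\sum_{j=0}^{m-1}(e^\varepsilon-1)e^{\varepsilon j}P_x(y_i>j)\le e\,\varepsilon\,\mathbb E_x y_i.\tag2$$

Lemma 1, applied to the total alone, gives $r>0$. Let $N=\lceil8r/m\rceil$. If $N-1>D/2$, then $r>mD/16$ and we are done.

Otherwise, start from $x^0=0$. For $s=0,\dots,N-1$, choose the empty cell $i$ of $x^s$ that minimizes $\mathbb E_{x^s}y_i$, and put $x^{s+1}=x^s+me_i$. At least $D/2$ cells of $x^s$ are empty, and $\mathbb E_{x^s}|y|\le sm+r\le9r$. So the chosen cell has $\mathbb E_{x^s}y_i\le18r/D$.

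The total of $x^N$ is $Nm\ge8r$. By Markov's inequality, the event $|y|\ge Nm/2$ has probability at most $1/4$ at $x^0$ and at least $3/4$ at $x^N$. Together with (2), this gives
$$\frac12\le\Big(\frac{8r}m+1\Big)\frac{18e\,\varepsilon r}{D}.$$
If $r\ge m$, this implies $r^2\ge mD/(900\varepsilon)$. If $r<m$, it implies $r\ge D/(900\varepsilon)\ge mD/900$. ∎

### E. A Near-Optimal Row Monotone Mechanism

For general workloads we may assume $\log(2k)\le D$, since otherwise $\mathrm{EM}^D$ already meets the bound we seek. Put
$$A=\begin{cases}1&\text{for the range workload,}\\ \sqrt{\log(2k)}\,\log^2(2D)&\text{for other workloads.}\end{cases}$$
For $p\in[0,1]$, write $\langle p\rangle=\min\{p,1-p\}$. This function is concave. Vectors indexed by a subset of the cells are extended by zeros.

The first step works on bits. It produces a fractional table, and is allowed to depend only very weakly on a cell that it declares nearly empty or nearly full.

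**Definition 3 (Draft).** A *$\gamma$-draft* on a set $I$ of cells is a randomized map from $\xi\in\{0,1\}^I$ to a transcript $\tau$ in a finite set. The transcript determines a vector $p\in[0,1]^I$, and
$$\Pr[\tau|\xi]\le e^{\gamma\langle p_i\rangle}\Pr[\tau|\xi']$$
whenever $\xi$ and $\xi'$ differ only in cell $i$.

**Lemma 4.** *For every $I$ and $0<\gamma\le1$, there is a $\gamma$-draft with $\mathbb E\|p-\xi\|\le CA\sqrt{D/\gamma}$ for all $\xi$.*

The bound increases with $D$, and a range restricted to $I$ is a range of $I$. So we may take $I$ to be the set of all cells.

*Proof for general workloads.* We halve the radius of a confidence region in phases. Let $G=C_1A\sqrt{D/\gamma}\ge1$, where $C_1$ is a large constant. Let $R_j=2^{1-j}D$, and let $J\ge0$ be least with $R_J\le32G$. Define weights
$$w_j=(16G/R_j)^2\quad(j<J),\qquad w_J=1-\sum_{j<J}w_j.$$
The last sum is at most $1/3$. Let $\ell$ be the least odd integer above $16\log(2D)$.

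*Phase $j$.* We have an estimate $\theta_j$ of $W\xi$, starting from $\theta_0=0$. Let $\pi^j$ maximize $\sum_i\log(t_i(1-t_i))$ over
$$K_j=\{t\in[0,1]^D:\|Wt-\theta_j\|_\infty\le R_j\}.$$
If $K_j$ misses the open cube, take $\pi^j=\frac12\mathbf 1$ instead. If $j=J$, stop and set $p=\sum_{j\le J}w_j\pi^j$.

Otherwise, round $\pi^j$ to a nearest $b\in\{0,1\}^D$, and call cell $i$ an *exception* if $\xi_i\ne b_i$. For each integer $1\le s\le\log_2(2D)$, let class $s$ consist of the cells with $2^{-s-1}<\langle\pi^j_i\rangle\le2^{-s}$.

Form a database of $N_s=\lfloor2^{1-s}D\rfloor$ records from the first $N_s$ exceptions in class $s$, padding with a dummy record if there are fewer. Query $q$ takes the value $W_{qi}(1-2b_i)$ on record $i$, and zero on the dummy. Apply Fact 1 to this database with
$$\eta=\gamma w_j2^{-s-1}/\ell.$$
Add the answers for all classes to $Wb$. Do this $\ell$ times independently, and let $\theta_{j+1}$ be the coordinatewise median. The transcript consists of all the answers in all phases.

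*Privacy.* Fix the transcript. Changing $\xi_i$ affects at most one database in each phase, and replaces at most one of its records. The log probability of the transcript therefore changes by at most
$$\gamma\sum_{j<J}w_j\langle\pi^j_i\rangle\le\gamma\langle p_i\rangle,$$
by concavity. This holds whether or not the estimates are accurate.

*Accuracy.* Call $\theta_j$ *good* if $\|\theta_j-W\xi\|_\infty\le R_j/2$. The estimate $\theta_0$ is good. If $\theta_j$ is good, then $K_j$ contains $\xi$ and meets the open cube. The derivative of the objective at $\pi^j$ in the direction of $\xi$ is then nonpositive, which says that
$$\sum_i\Big(\frac{\xi_i}{\pi^j_i}+\frac{1-\xi_i}{1-\pi^j_i}\Big)\le2D.\tag3$$
An exception contributes $1/\langle\pi^j_i\rangle$ to this sum. So every exception lies in one of the classes, and class $s$ has at most $N_s$ of them. No exception is dropped, and the exact answers add up to $W\xi-Wb$.

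For every class, $N_s/\eta\le4D\ell/(\gamma w_j)$. Summing the bound of Fact 1 over the classes, and taking $C_1$ large, each repetition has expected error at most $G/\sqrt{w_j}=R_{j+1}/8$. It is therefore within $R_{j+1}/2$ of $W\xi$ with probability at least $3/4$. By Hoeffding's inequality, $\theta_{j+1}$ is good except with probability $e^{-\ell/8}$.

The error never exceeds $D$, so failures contribute at most $DJe^{-\ell/8}\le1$ to its expectation. When all the estimates are good, $\|\pi^j-\xi\|\le2R_j$ for every $j$. Then
$$\|p-\xi\|\le2R_J+\sum_{j<J}\frac{512G^2}{R_j}\le96G.\qquad∎$$

For ranges, a direct construction avoids both Fact 1 and the logarithms.

*Proof for the range workload.* Let $T(j)=\xi_1+\dots+\xi_j$. Split $(0,D]$ recursively into integer intervals, as evenly as possible. For an interval $v$ of length $|v|$, put $\lambda_v=\sqrt{|v|/\gamma}$, and put $\lambda=\sqrt{D/\gamma}$. Noise of scale $\lambda$ means an integer $z$ drawn with probability proportional to $e^{-|z|/\lambda}$.

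Let $w_0=\min\{1,2\lambda/D\}$. If $w_0=1$, output $p=\frac12\mathbf 1$, whose error is at most $\lambda$. Otherwise set $\hat T(0)=0$. Let $\hat T(D)$ be $T(D)$ plus noise of scale $\lambda$, clamped to $[0,D]$. Then visit $(0,D]$ with remaining weight $1-w_0$.

On visiting $v=(l,r]$ with remaining weight $\rho$, set
$$d_v=\frac{\hat T(r)-\hat T(l)}{|v|},\qquad w_v=\min\Big\{\rho,\ \frac{\lambda_v}{\langle d_v\rangle|v|}\Big\},$$
reading division by zero as $+\infty$. For $l\le j\le r$, the values at $j$ that are consistent with the two endpoints form the interval
$$H_v(j)=\big[\max\{\hat T(l),\,\hat T(r)-(r-j)\},\ \min\{\hat T(l)+(j-l),\,\hat T(r)\}\big].$$

If $w_v=\rho$, stop. This always happens when $|v|=1$. Otherwise, let $u$ be the split point of $v$. Let $\hat T(u)$ be $\hat T(l)+T(u)-T(l)$ plus noise of scale $\lambda_v$, clamped to $H_v(u)$. Visit both halves with remaining weight $\rho-w_v$. The clamping keeps every $d_v$ in $[0,1]$.

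The transcript is $\hat T$, and
$$p_i=\frac{w_0}2+\sum_{v\ni i}w_vd_v,$$
where the sum is over visited intervals. For each $i$, the weights $w_0$ and $w_v$ with $v\ni i$ sum to one.

*Privacy.* The first measurement costs each cell $1/\lambda=\gamma w_0/2$. A measurement at $v$ costs each cell of $v$ at most $1/\lambda_v=\gamma w_v\langle d_v\rangle$, and costs other cells nothing. By concavity, the total for cell $i$ is at most $\gamma\langle p_i\rangle$.

*Accuracy.* If both endpoints of $v$ have error at most $\Delta$, then $T(j)$ lies within $\Delta$ of $H_v(j)$. So the error at a split point exceeds the larger error at the endpoints by at most the size of the new noise. Depth $h$ has at most $2^h$ intervals, each of length at most $2^{1-h}D$. Hence the largest error $\Delta$ of any value of $\hat T$ satisfies
$$\mathbb E\Delta\le C\lambda\sum_{h\ge0}(h+1)2^{-h/2}\le C\lambda.$$

Let $\hat T_v$ interpolate $\hat T$ linearly between the endpoints of $v$. Its value at $j$ lies in $H_v(j)$, which has length at most $\langle d_v\rangle|v|$. So $|\hat T_v(j)-T(j)|\le\Delta+\langle d_v\rangle|v|$.

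As a function of real $j$, the expression $w_0j/2+\sum_{v\ni j}w_v\hat T_v(j)$ is continuous. Indeed, at a split point the deeper intervals on the two sides have the same value and the same total weight. It starts at zero and has slope $p_i$ on cell $i$, so at an integer $j$ it equals $p_1+\dots+p_j$. Thus
$$\Big|\sum_{i\le j}(p_i-\xi_i)\Big|\le\lambda+\Delta+\sum_{v\ni j}\lambda_v\le\Delta+C\lambda.$$
Every range is a difference of two prefixes. ∎

The second step rounds a draft so that the likelihood becomes monotone. The case $s=4$ below, and the freedom to choose $t$, are needed only in the Appendix.

**Lemma 5.** *Let $I$ be a set of cells, $a\ge1$ an integer, $0<\kappa\le1/2$ and $s\in\{1,4\}$. Let $t:[a]\to[0,1]$ change by at most $8/a$ in each step, and apply it to tables cell by cell. There is a randomized map from $x\in[a]^I$ to $\beta\in\{0,1\}^I$ with*
$$\mathbb E\|s\beta-t(x)\|\le CA\sqrt{D/\kappa}$$
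*and with support independent of $x$. For $\beta$ in the support and $x_i<a$, the quantity $\Delta_i=\log(\Pr[\beta|x+e_i]/\Pr[\beta|x])$ satisfies:*

1. *$|\Delta_i|\le3\kappa/a$;*
2. *$\Delta_i\le0$ if $\beta_i=0$, and $\Delta_i\ge0$ if $\beta_i=1$;*
3. *$\Delta_i\ge\kappa/(2a)$ if $\beta_i=1$ and $s=4$.*

*Proof.* The map has three stages.

*Draft.* Draw independent bits $\xi_i$ with means $t(x_i)$. Run Lemma 4 with $\gamma=\kappa/256$ to get $\tau$ and $p$, and discard $\xi$. Put $v_i=\langle p_i\rangle$ if $s=1$, and $v_i=p_i$ if $s=4$. In both cases $\langle p_i\rangle\le v_i\le p_i$.

*Estimate the bias.* The last stage will add a bias $z_i=\kappa v_ix_i/a$ to cell $i$, and we cancel its effect on the queries in advance. Draw independent signs $\omega_i\in\{\pm1\}$ with means $z_i/16$. Let $u$ minimize $\|u-16\omega\|$ over the box $\prod_i[0,\kappa v_i]$. Since $z$ lies in this box, $\|u-z\|\le2\|16\omega-z\|$.

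*Round.* Draw independent bits $\beta_i$ with means
$$\rho_i=(p_i-u_i+z_i)/s.$$
These are probabilities, because $|z_i-u_i|\le v_i/2$.

To bound the error, write
$$s\beta-t(x)=s(\beta-\rho)+(z-u)+(p-\xi)+(\xi-t(x)).$$
Lemma 4 bounds the third term. Fact 2, applied conditionally on the earlier stages, bounds each of the others by $CA\sqrt D$ in expectation.

Now fix $(\tau,\omega,\beta)$. Whether it has positive probability does not depend on $x$. When $x_i$ increases by one, three factors of its probability change.

First, $\Pr[\tau|x]$ is affine in $t(x_i)$, and its values at $0$ and $1$ are within a factor $e^{\gamma v_i}$. Its logarithm changes by at most $(e^{\gamma v_i}-1)\,8/a\le\kappa v_i/(16a)$.

Second, the log probability of $\omega_i$ changes by at most $\kappa v_i/(15a)$. These two changes total at most $\kappa v_i/(7a)$ in absolute value.

The third factor is the probability of $\beta_i$, and it decides the sign. Suppose $\beta_i=1$. Since $p_i/2\le s\rho_i\le3p_i/2$, the increase in $\log\rho_i$ lies between $2\kappa v_i/(3p_ia)$ and $2\kappa/a$. The net change is at least $\kappa v_i/(2p_ia)$, which equals $\kappa/(2a)$ when $s=4$.

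Suppose instead that $\beta_i=0$. Since $v_i/2\le s(1-\rho_i)\le4$, the decrease in $\log(1-\rho_i)$ lies between $\kappa v_i/(4a)$ and $2\kappa/a$. The net change is nonpositive.

So properties 1–3 hold for each triple $(\tau,\omega,\beta)$. They are preserved when we sum over $\tau$ and $\omega$. ∎

**Theorem 5.** *For every workload, there is an $\varepsilon$-DP row monotone mechanism with error at most*
$$\begin{cases}CA\sqrt{nD/\varepsilon}&\text{if }n\le1/\varepsilon,\\ CA\log(2D)\sqrt D/\varepsilon&\text{if }n>1/\varepsilon.\end{cases}$$

*Proof.* Let $b=\lceil8\log(2D)/\varepsilon\rceil$, and suppose first that $n<34b$. Apply Lemma 5 to all cells with
$$a=n,\qquad t(x)=x/n,\qquad s=1,\qquad\kappa=\min\{1/2,\varepsilon n/3\},$$
and output $y=n\beta$. Property 1 gives privacy, and property 2 gives RM. The error is at most $CAn\sqrt{D/\kappa}$, which is within the stated bound.

The case $n\ge34b$ is proved in the Appendix. ∎

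### F. Comparing Mechanisms

*Proof of Theorem 1.* Part (c) follows from Lemma 2 and Theorem 2.

In (b), the lower bound is Theorem 4. For the upper bound, take the better of $\mathrm{EM}^D$ and the mechanism of Theorem 5, and apply Lemma 3. The extra error is at most $C\min\{mD,1/\varepsilon\}\le CB$.

In (a), the lower bound is immediate. If $nD\le4/\varepsilon$, then $\mathrm{EM}^D$ suffices by Lemma 1. Otherwise, apply Theorem 3 with $r=\max\{\mathrm{OPT}(\varepsilon/4),4/\varepsilon\}$, and then Lemma 3. Lemma 1 absorbs the terms of order $1/\varepsilon$. ∎

The table shows the outcome for range queries when $n\ge1/\varepsilon$ and $D\ge2$.

| Properties required | Number of subsets | Optimal error | Mechanism |
|---|---|---|---|
| None beyond RH, WH, S | 8 | $O(\log^2D/\varepsilon)$ | Theorem 3 applied to a tree |
| RM, and none of F, CH, CM, OS | 8 | $\Omega(\sqrt D/\varepsilon)$ and $O(\sqrt D\log D/\varepsilon)$ | Theorem 5 |
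| Any of F, CH, CM, OS | 240 | $\Theta(D/\varepsilon)$ | $\mathrm{EM}^D$ |

Some dependence on $k$ in part (b) is unavoidable. If $W$ contains all $2^D$ subset sums, then $\|z\|\ge\|z\|_1/2$. For $x$ uniform on $\{0,m\}^D$, the argument of Lemma 1 gives expected error at least $cm$ in each cell. So for $n\ge1/\varepsilon$, even unconstrained mechanisms have error at least $cB\sqrt{\log(2k)}$ on this workload.

## V. Concluding Remarks

Constraints that are all cheap for one count have very different costs on tables. A publisher can make the released table a maximum likelihood estimate at almost no cost. Making the true table the likeliest release gives up all but a constant factor of the benefit of correlated noise. Row monotonicity has about the same error as adding independent, untruncated noise to every cell when $n\ge1/\varepsilon$, while still producing a valid table.

Some gaps remain. Part (b) of Theorem 1 is tight only up to logarithmic factors, except for ranges with $n\le1/\varepsilon$. Part (a) loses a factor of four in $\varepsilon$. We make no claim about running time for general workloads. Finally, the proof of Theorem 2 compares exponentially small probabilities, so the classification may differ under approximate differential privacy.

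## Appendix

*Proof of Theorem 5 for $n\ge34b$.* We round each cell privately and without bias to a coarse grid. Cells that land at either end of the grid are passed to Lemma 5. Recall that $b=\lceil8\log(2D)/\varepsilon\rceil$, so $b\ge5.5/\varepsilon$. Put $a=4b$.

**The grid.** Let $M=\lfloor(n-2b)/(32b)\rfloor\ge1$ and $L=\lfloor(n-2b)/M\rfloor$, so that $32b\le L<64b$. Choose integers
$$b=g_0<g_1<\dots<g_M=n-b$$
whose gaps are all $L$ or $L+1$. Let $\psi:\mathbb R\to\mathbb R$ interpolate $\psi(j)=g_j$ linearly, with slope $L$ outside $[0,M]$.

Let $Z$ have the Laplace distribution of scale $\sigma=2/(\varepsilon L)\le1/8$, and put $\mu(s)=\mathbb E\,\psi(s+Z)$. The slopes of $\mu$ lie in $[L,L+1]$. Since $\psi(s)-(L+\frac12)s$ is $\frac12$-Lipschitz, we have $|\mu-\psi|\le\sigma/2\le1/8$. Let $\varphi=\mu^{-1}$.

**First stage.** Treat the cells independently. For a cell with count $x$, put $U=\varphi(x)+Z$, and round $U$ to an adjacent integer $J$ without bias. Then
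$$\mathbb E\,\psi(J)=\mu(\varphi(x))=x.\tag4$$
If $0<J<M$, output $g_J$. Otherwise record only that the cell is *low* ($J\le0$) or *high* ($J\ge M$). We describe the low cells. High cells are treated in the same way after the reflection $x\mapsto n-x$, $J\mapsto M-J$.

**Second stage.** Define
$$q(x)=\Pr[J\le0],\qquad f(x)=L\,\mathbb E\,U^-=L\,\mathbb E\,J^-,$$
where $U^-=\max\{-U,0\}$. Then $\mathbb E[\psi(J);J\le0]=bq(x)-f(x)$. Both functions are nonincreasing, $q$ is $(1/L)$-Lipschitz, and $f$ is $1$-Lipschitz.

For $0\le x\le a$ we have $|\varphi(x)|\le(|x-b|+\frac18)/L\le1/8$. So $\mathbb E|U|\le1/4$, which gives $q\ge3/4$ and $f\le L/4$. It follows that $f/q$ changes by at most $2$ in each step on $[a]$. Hence
$$t(x)=\Big(1-\frac{f(x)}{bq(x)}\Big)^+$$
changes by at most $8/a$ in each step there.

Apply Lemma 5 to the low cells, with inputs $\min\{x_i,a\}$, this function $t$, $s=4$ and $\kappa=1/2$. Output $y_i=a\beta_i$ for each low cell.

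**Privacy.** Fix the outcomes of both stages, and change one $x_i$ by one. The log probability of the first stage changes by at most $1/(L\sigma)=\varepsilon/2$. That of the second changes by at most $3/(2a)\le\varepsilon/2$.

**Row monotonicity.** It suffices to check this for each joint outcome of the two stages.

Suppose cell $i$ has $J=j$ with $0<j<M$. The only factor that depends on $x_i$ is
$$\mathbb E\,(1-|\varphi(x_i)+Z-j|)^+.$$
As a function of $\varphi(x_i)-j$, this is a convolution of two even log-concave densities. It is therefore nonincreasing in $|\varphi(x_i)-j|$. Moreover, $\varphi$ is increasing and
$$|\varphi(g_j)-j|\le\frac1{8L}<\frac7{8(L+1)}\le|\varphi(g_j\pm1)-j|.$$
So the factor does not increase as the integer $x_i$ moves away from the output $g_j$.

Now suppose cell $i$ is low. The relevant factors are $q(x_i)$ and the probability of $\beta$. If $y_i=0$, both are nonincreasing in $x_i$.

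If $y_i=a$, then each upward step within $[a]$ lowers $\log q$ by at most $4/(3L)\le1/(6a)$. By property 3, it raises the log probability of $\beta$ by at least $1/(4a)$. Beyond $a$, the probability of $\beta$ is constant and $q$ is nonincreasing. So the product rises up to $a$ and does not rise afterwards.

**Error.** Let $Y_i=y_i$ for a cell that is neither low nor high. Let $Y_i=b\,t(\min\{x_i,a\})$ for a low cell, and define $Y_i$ by reflection for a high cell. Since $a\beta=b\cdot4\beta$, Lemma 5 gives
$$\mathbb E\|y-Y\|\le CbA\sqrt D.$$
The $Y_i$ are independent, and $|Y_i-x_i|\le CL(1+|Z_i|)$. So Fact 2 gives $\mathbb E\|Y-\mathbb EY\|\le CbA\sqrt D$.

It remains to bound $\mathbb EY_i-x_i$. By (4), this is the sum of one contribution from each end of the grid. For a cell with count $x$, the low end contributes
$$\delta(x)=bq(x)\,t(\min\{x,a\})-\big(bq(x)-f(x)\big).$$
We show that $|\delta(x)|\le1/(\varepsilon D)$. We use $\mathbb E(Z-u)^+=\frac\sigma2e^{-u/\sigma}$ for $u\ge0$, and $e^{-b/(4L\sigma)}\le1/(2D)$. There are three cases.

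1. *$x\le b/2$.* Here $\delta=(f-bq)^+$ and $\varphi(x)\le-b/(4L)$. Since $\psi(j)\le2Lj$ for $j\ge1$, equation (4) gives
$$f-bq=\mathbb E[\psi(J);J\ge1]-x\le2L\,\mathbb E\,U^+\le\frac1{\varepsilon D}.$$

2. *$b/2<x\le a$.* Here $f\le b/2+1/8+1/\varepsilon\le3b/4\le bq$, so $\delta=0$.

3. *$x>a$.* Here $\delta=f(x)-q(x)f(a)/q(a)$, and both terms lie in $[0,f(a)]$. Since $\varphi(a)\ge b/(4L)$, we have $f(a)\le1/(\varepsilon D)$.

The high end is symmetric, so $\|\mathbb EY-x\|\le2/\varepsilon$. The total error is at most
$$CbA\sqrt D+2/\varepsilon\le CA\log(2D)\sqrt D/\varepsilon.\qquad∎$$
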